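# Stable Memory Forces Linearity: Classifying Analytic Models for Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual learning requires a model to keep old knowledge while it trains on new tasks. A minimal form of this requirement is *stability*: a model that is almost correct should stay almost correct when it is trained on correctly labelled data. This study determines which real-analytic, uniformly trainable models with at least two effective inputs can be stable. A stable learner that keeps reducing its current loss exists if and only if the model is *projectively linear*. For models without redundant parameters, plain gradient descent is stable if and only if it is, in addition, a rescaled mirror descent. In every model that is not projectively linear, $O(\log(1/\varepsilon))$ correctly labelled tasks from an arbitrarily small region raise the error on a distant region from $\varepsilon$ to a constant. This takes $\Theta(1/\varepsilon)$ gradient steps. A stable network with a dense input layer on $n$ inputs has algebraic decision boundaries, and needs $\binom{n+k}{k}-1$ parameters for degree $k$. These results prove a worst-case form of the conjecture that expressive models of polynomial size cannot learn continually without augmentation.

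## 1 Introduction

A continual learner meets its tasks one after another and must retain what the earlier ones taught it. Artificial neural networks (ANNs) trained by gradient descent often fail to do so (McCloskey and Cohen, 1989). Remedies change the data, as in rehearsal (Robins, 1995), or the training algorithm, as in weight consolidation (Kirkpatrick et al., 2017). A third possibility is to change only the model.

Van Deventer and Bosman (2024) examined this possibility. They showed that a uniformly trainable model must be exponentially large if distant inputs always have orthogonal parameter gradients. Their smaller ABEL-Spline architecture still forgot in experiments, and they conjectured that models of polynomial complexity need augmented data or training. Orthogonal gradients are, however, only one way to protect memory. Deciding the conjecture calls for a condition that is *necessary* for retention.

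Earlier theory treats particular model classes. In linear regression, jointly realisable tasks never increase the distance to the solution, although forgetting can be as large as this distance permits (Evron et al., 2022). Schliserman et al. (2026) give a nonlinear model that fails to converge on two tasks, and prove local convergence of homogeneous networks on a fixed collection of recurring tasks. Knoblauch et al. (2020), Chen et al. (2022), and Peng and Risteski (2022) prove hardness for chosen families of problems. Shumailov et al. (2021) show experimentally that data order can undo training. In the other direction, engineered networks can emulate arbitrary learning algorithms for a prescribed number of steps (Abbe et al., 2021). None of these works determines which architectures retain a solution indefinitely.

This study gives that classification for analytic models. All labels come from the model itself at a *teacher* parameter, so there is no noise, no conflict between tasks, and no lack of capacity. A model with $p$ parameters, none redundant, belongs to one of three classes near almost every teacher.

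| Geometry of the model | What keeps small errors small |
|---|---|
| Projectively linear, with a conformally Hessian metric | Plain gradient descent |
| Projectively linear, with any other metric | A modified descent algorithm, but not gradient descent |
| Not projectively linear | Rehearsal of $p$ examples, but no descent algorithm that keeps halving its current residual |

The last class includes ABEL-Splines and multilayer perceptrons with tanh, GELU, SiLU or softplus activations.

The cause of instability can be seen in the problem of locating a point in space from its distances to three beacons. The mirror image of the point in the plane of the beacons fits the data perfectly. An estimate that has settled on the image follows it as the beacons move, even though every measurement is correct. The main step of this study shows that such false solutions branch off from the true one in *every* model that is not projectively linear.

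The geometric tools are classical. Deducing flatness from many totally geodesic submanifolds goes back to Weyl (1921) and Douglas (1928), and Chern and Griffiths (1978) use a related strategy to linearise webs. The link between reparametrisation and mirror descent was developed by Amid and Warmuth (2020) and Li et al. (2022). Conformally Hessian metrics appear in Kurose (1994) and Kainth et al. (2022). The contribution here is that retention *forces* these structures.

## 2 Preliminaries

**Definition 1 (model).** Let $\Theta\subseteq\mathbb R^p$ and $X\subseteq\mathbb R^n$ be connected open sets. A *model* is a real-analytic function $f:\Theta\times X\to\mathbb R$ with two properties:

1. It is *uniformly trainable*: $\nabla_\theta f$ never vanishes.
2. It is *multivariate*: at some $(\theta,x)$, the vectors $\nabla_\theta f,\ \partial_{x^1}\nabla_\theta f,\dots,\partial_{x^n}\nabla_\theta f$ span at least three dimensions.

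Subscripts, as in $f_v$ and $f_{vv}$, denote derivatives in a parameter direction $v$. Put
$$T_\theta=\{f_v(\theta,\cdot):v\in\mathbb R^p\},\qquad d=\max_\theta\dim T_\theta .$$
Then $3\le d\le p$. The model has *no redundant parameters* if $d=p$.

**Remark.** An output bias gives uniform trainability. A hidden unit with a bias and two trainable input weights, which affects the output, makes a network multivariate.

**Definition 2 (tasks and error).** Fix closed balls $A,B\subset X$ of positive radius. For a teacher $\theta^*$, let $h=f(\theta^*,\cdot)$. A *task* is a finite list $S$ of points of $B$, labelled by $h$. Its residual, its loss, and the error on $A$ are
$$R_S(\theta)=\Big(\frac1{|S|}\sum_{x\in S}(f(\theta,x)-h(x))^2\Big)^{1/2},\qquad L_S=\tfrac12R_S^2,\qquad \mathcal E(\theta)=\int_A(f(\theta,x)-h(x))^2\,dx .$$

**Remark.** The ball $A$ holds the old knowledge. The ball $B$ may be arbitrarily small and far from $A$, in which case any growth of $\mathcal E$ is distal interference.

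**Definition 3 (plastic learner).** A learner is *plastic* if, given a task $S$, it moves $\theta$ along a continuous path on which $R_S$ never exceeds its starting value, and stops with $R_S$ at most half that value. This is required only near the teacher.

**Remark.** A plastic learner may use unlimited memory and computation, and may even know the teacher. The path condition holds for descent on $L_S$ plus any non-negative penalty that vanishes at the start of the task. Pseudo-rehearsal is one example.

**Definition 4 (stability).** A learner is *stable* at $\theta^*$ if every neighbourhood $U$ of $\theta^*$ contains a neighbourhood $U'$ such that no sequence of tasks takes the learner from $U'$ out of $U$. *Gradient descent* takes steps $\theta\leftarrow\theta-\eta\nabla L_S(\theta)$, where the task may change at any step. It is called stable if it is stable for all sufficiently small $\eta>0$.

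**Definition 5 (projectively linear model).** A model is *projectively linear* at $\theta^*$ if, near $\theta^*$,
$$f(\theta,x)=F(\pi(\theta),x),$$
where $\pi$ is an analytic submersion onto a ball $W\subset\mathbb R^d$, and for all $w\in W$, $x\in X$ and $v\in\mathbb R^d$,
$$F_v(w,x)=0\implies F_{vv}(w,x)=0. \tag{1}$$
The coordinates $w=\pi(\theta)$ are then called *flat*.

**Remark.** By Lemma 7 below, each labelled example imposes a linear constraint on flat coordinates. Examples are linear models on fixed features, a single monotone neuron, and ratios of linear models.

**Definition 6 (mirror model).** Let $d=p$, and let $f$ be projectively linear at $\theta^*$. Write $g=(D\pi\,D\pi^{\top})^{-1}$ for the Euclidean metric of $\Theta$ in flat coordinates. The model is a *mirror model* at $\theta^*$ if, near $\pi(\theta^*)$,
$$g=\exp(\varphi)\,\nabla^2\Phi$$
for smooth functions $\varphi$ and $\Phi$. Gradient flow is then mirror descent with potential $\Phi$, up to a change of speed.

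Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $f$, $\theta^*$, $A$ and $B$. Standard theorems are collected in Appendix A.

## 3 Learning Without Error Amplification

This section proves that the two geometric conditions are sufficient. Write $w^*=\pi(\theta^*)$, and let $dF$ denote the differential in $w$.

**Lemma 7 (linear constraints).** *In flat coordinates, $F(\cdot,x)$ is constant or strictly monotone on every segment. Its level sets are intersections of $W$ with hyperplanes. For small $u=w-w^*$, uniformly over $x\in B$,*
$$F_u(w,x)=(1+O(|u|))\,(F(w,x)-h(x)). \tag{2}$$

*Proof.* By (1), the Hessian of $F$ vanishes on $\ker dF$. Since $dF\ne0$, the Hessian equals $\alpha\otimes dF+dF\otimes\alpha$ for a unique covector $\alpha$, continuous in $(w,x)$. The restriction $\psi$ of $F(\cdot,x)$ to a segment with velocity $u$ therefore satisfies $\psi''=2\alpha(u)\psi'$.

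Hence $\psi'$ vanishes identically or never, which proves the first two claims. On the segment from $w^*$ to $w$ we get $\psi'(\tau)=(1+O(|u|))\psi'(1)$. Integration over $[0,1]$ gives (2). ∎

**Proposition 8 (stable learners).** *If $f$ is projectively linear at $\theta^*$, some plastic learner is stable there. If $f$ is a mirror model at $\theta^*$, gradient descent is stable there.*

*Proof.* The zero-loss set of a task is the part of $W$ in an affine subspace through $w^*$. Move $w$ straight to its orthogonal projection on this subspace, holding any complementary coordinates fixed. By Lemma 7, each residual moves monotonically to zero. The distance to $w^*$ does not increase. This learner is plastic and stable, and it does not use the teacher.

For a mirror model, take the Bregman divergence
$$D(w)=\Phi(w^*)-\Phi(w)+\nabla\Phi(w)\cdot u\asymp|u|^2,\qquad \nabla D=\exp(-\varphi)\,gu .$$
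A gradient step changes $w$ by $-\eta g^{-1}\nabla_wL_S+O(\eta^2R_S^2)$. It therefore changes $D$ by
$$-\frac{\eta\exp(-\varphi)}{|S|}\sum_{x\in S}(F-h)F_u+O(\eta^2R_S^2).$$
By (2), this is non-positive for small $\eta$ and $u$, uniformly in $S$. ∎

## 4 Limits of Stable Learning

The main result is that Proposition 8 has a converse.

**Theorem 9 (classification).** *For every model and almost every teacher $\theta^*$:*

1. *Some plastic learner is stable at $\theta^*$ if and only if $f$ is projectively linear at $\theta^*$. This holds either for almost every teacher or for almost none.*
2. *Gradient descent is stable at $\theta^*$ only if $f$ is projectively linear there. If $d=p$, it is stable if and only if $f$ is a mirror model there.*

The proof is assembled in Section 4.4.

### 4.1 Frames and Bending

A *frame* at $\theta$ is a list of inputs $x_0,\dots,x_{d-1}$ whose parameter gradients at $\theta$ are linearly independent. It determines a basis $\ell_0,\dots,\ell_{d-1}$ of $T_\theta$ with $\ell_j(x_i)=\delta_{ij}$.

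It also determines *frame coordinates* $w_j(\theta')=f(\theta',x_j)-f(\theta,x_j)$. Complete them to analytic coordinates $(w,\zeta)$ on a product neighbourhood $U$ of $\theta$. Since $d$ is the maximal rank, every $\nabla_\theta f(\theta',x)$ lies in the span of the $\nabla w_j$. Thus $f$ does not depend on $\zeta$, and $f=F(w,x)$ on $U$. Put
$$q=\partial_{w_0}^2F(0,\cdot),\qquad\text{and note that}\qquad \ell_j=\partial_{w_j}F(0,\cdot).$$
The function $q$ vanishes at every $x_j$. The $\ell_j$ are linearly independent on $A$ by analyticity. For a frame at the teacher and small $w$, it follows that
$$\mathcal E\asymp|w|^2. \tag{3}$$

**Definition 10 (transversal and bending frames).** A frame is *transversal* if $\nabla_x\ell_j(x_i)$ and $\nabla_x\ell_k(x_i)$ are independent for all distinct $i,j,k$. It *bends* if $\nabla_x\ell_0(x_1)$ and $\nabla_xq(x_1)$ are independent.

**Remark 11.** Bending can be tested in any coordinates. Suppose that $f_v\not\equiv0$ and $\tilde q\in f_{vv}+T_\theta$ both vanish at $x_1,\dots,x_{d-1}$. The chain rule gives $f_v=a\ell_0$ and $\tilde q=a^2q+b\ell_0$ for scalars $a\neq0$ and $b$. So the frame bends exactly when $\nabla_xf_v(x_1)$ and $\nabla_x\tilde q(x_1)$ are independent.

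**Lemma 12 (genericity).** *Almost every point of $\Theta\times X^d$ is a transversal frame. Either no frame bends, or almost every frame bends in every ordering of its inputs.*

*Proof.* Each property amounts to the non-vanishing of an analytic function, so by (A1) it suffices to satisfy it once. Frames exist by the definition of $d$.

Fix distinct $i,j,k$. Choose $(\theta,x_i)$ at which $\dim T_\theta=d$ and the multivariate condition holds. The vector $\nabla_\theta f(x_i)$ and its input derivatives span at least three dimensions of the $d$-dimensional span of all parameter gradients. Suitable inputs $x_l$, for the $d-3$ indices $l\notin\{i,j,k\}$, supply gradients that complete the span. This rank condition then holds almost everywhere.

If $f_v=a\ell_j+b\ell_k$ has zero input gradient at $x_i$, then $v$ is orthogonal to all these vectors, and so $f_v\equiv0$. This proves transversality.

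Let $K$ be the Gram matrix of the frame's gradients, and let $v_j=\sum_i(K^{-1})_{ji}\nabla_\theta f(x_i)$. Then
$$\ell_j=f_{v_j},\qquad q=f_{v_0v_0}-\sum_jf_{v_0v_0}(x_j)\,\ell_j .$$
Hence $(\det K)^4\,\nabla_x\ell_0(x_1)\wedge\nabla_xq(x_1)$ extends analytically to $\Theta\times X^d$, which proves the last claim. ∎

**Theorem 13 (rigidity).** *If no frame bends, then $f$ is projectively linear at every parameter that has a transversal frame.*

The proof is in Appendix B. It constructs a connection for which every constraint $F(\cdot,x)=y$ is totally geodesic, and shows that this connection is projectively flat.

### 4.2 Bending Destabilises Every Plastic Learner

**Proposition 14 (moving trap).** *Suppose that $\theta^*$ has a bending frame in the interior of $B$. There are a neighbourhood $U$, a constant $\kappa>0$, and, for all small $\lambda\ne0$, a task $S_\lambda$ of $d$ examples and a set $\mathcal T_\lambda\subset U$ such that:*

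1. *$\mathcal E\asymp\lambda^2$ on $\mathcal T_\lambda$, and the distance from $\theta^*$ to $\mathcal T_\lambda$ tends to zero with $\lambda$.*
2. *A plastic learner that starts in $\mathcal T_\lambda$, trains on $S_\lambda$, and stays in $U$, ends in $\mathcal T_{(1+\kappa)\lambda}$. If $d=p$, it cannot leave $U$.*

*In particular, no plastic learner is stable at $\theta^*$.*

*Proof.* Write the frame coordinates as $w=(t,s)$, with $t=w_0$. The function
$$\frac{F(t,0,x)-h(x)}{t}=\ell_0(x)+\frac t2\,q(x)+O(t^2) \tag{4}$$
is analytic. The map $(\ell_0,q)$ vanishes at $x_1$ and is a submersion there. Hence some interior point $a$ of $B$ has $\ell_0(a)=0$, $\nabla_x\ell_0(a)\ne0$ and $q(a)\ne0$.

The implicit function theorem gives an analytic curve $a(\lambda)$, with $a(0)=a$, such that (4) vanishes at $(t,x)=(\lambda,a(\lambda))$. The residual at $a(\lambda)$ therefore has the form
$$r(t,s,\lambda)=t(t-\lambda)\,b(t,\lambda)+s\cdot m(t,s,\lambda),\qquad b(0,0)=q(a)/2\ne0, \tag{5}$$
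with $b$ and $m$ analytic.

Let $S_\lambda=(a(\lambda),x_1,\dots,x_{d-1})$. Its residual is $R_\lambda=\sqrt{(r^2+|s|^2)/d}$, which vanishes at the teacher and also at $w=(\lambda,0)$. After shrinking $U$, there is $C_1\ge1$ such that, for small $\lambda$ and $\lambda'$,
$$|s|+|t(t-\lambda)|\le C_1R_\lambda,\qquad |R_\lambda-R_{\lambda'}|\le C_1|w|\,|\lambda-\lambda'|. \tag{6}$$
The second inequality holds because $\partial_\lambda r$ vanishes at $w=0$.

Put $\beta=1/(20C_1)$, $\kappa=\beta/(4C_1)$, and
$$\mathcal T_\lambda=\{\theta\in U:\ |t-\lambda|<|\lambda|/2,\ \ R_\lambda\le\beta\lambda^2\}.$$
On this set $|t|\ge|\lambda|/2$, so (6) gives
$$|t-\lambda|\le|\lambda|/10,\qquad |s|\le\lambda^2/20,\qquad |w|\le2|\lambda|. \tag{7}$$
Part 1 follows from (3) and (7), since $\mathcal T_\lambda$ contains the points with $w=(\lambda,0)$.

By (7), a continuous path in $U$ that starts in $\mathcal T_\lambda$ and keeps $R_\lambda\le\beta\lambda^2$ cannot leave $\mathcal T_\lambda$. If $d=p$, it cannot reach the boundary of $U$ either. At the end of training $R_\lambda\le\beta\lambda^2/2$. With $\lambda'=(1+\kappa)\lambda$, this gives
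$$R_{\lambda'}\le\tfrac12\beta\lambda^2+2C_1\kappa\lambda^2\le\beta\lambda'^2,\qquad |t-\lambda'|\le(\tfrac1{10}+\kappa)|\lambda|<|\lambda'|/2 .$$
This proves part 2. Iteration takes a learner from arbitrarily near $\theta^*$ either out of $U$ or to a fixed positive error. ∎

**Remark.** The tasks do not depend on the learner. They share $d-1$ examples, and only one example moves.

### 4.3 Gradient Descent in Flat Coordinates

A projectively linear model has no false solutions near the teacher. Gradient descent can nevertheless drift away from it.

**Proposition 15 (drift).** *Let $d=p$, and let $W$ be a ball of flat coordinates. Either $f$ is a mirror model throughout $W$, or gradient descent is unstable at almost every teacher in $W$.*

*Proof.* For a constant vector $v$, consider the one-form $\gamma_v=g(v,\cdot)$. The forms $\gamma_i$ that belong to the coordinate vectors are a coframe. In this proof, $\mathrm d$ is the exterior derivative.

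*Case 1: $\gamma_v\wedge \mathrm d\gamma_v\equiv0$ for every $v$.* Then $\mathrm d\gamma_i=\mu_i\wedge\gamma_i$ for some one-forms $\mu_i$. Polarisation in $v$ gives $(\mu_i-\mu_j)\wedge\gamma_i\wedge\gamma_j=0$. The coefficient of $\gamma_k$ in $\mu_i$ is thus the same for all $i\ne k$, so a single form $\mu$ satisfies $\mathrm d\gamma_i=\mu\wedge\gamma_i$ for all $i$.

Differentiation gives $\mathrm d\mu\wedge\gamma_i=0$ for all $i$. Since $d\ge3$, we get $\mathrm d\mu=0$, and so $\mu=\mathrm d\varphi$. Each form $\exp(-\varphi)\gamma_i$ is closed, and equals some $\mathrm d\psi_i$. The symmetry of $g$ gives $\psi_i=\partial_i\Phi$ for some $\Phi$. Hence $f$ is a mirror model.

*Case 2: otherwise.* By (A1), almost every $w^*$ has $(\gamma_v\wedge \mathrm d\gamma_v)(w^*)\ne0$ for a dense set of $v$. By Lemma 12, we may assume that $w^*$ also has a transversal frame in the interior of $B$. Choose such a $v$ with $F_v(w^*,\cdot)$ close to $\ell_0$. For small $\rho_0$, consider the connected open set
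$$\mathcal C=\{w^*+\rho v':\ 0<\rho<\rho_0,\ |v'-v|<\rho_0\}.$$

Let $\omega=\sum_i(w-w^*)_i\gamma_i$. The symmetry of $g$ gives $\sum_i\mathrm dw_i\wedge\gamma_i=0$. Consequently, on $\mathcal C$,
$$\omega\wedge \mathrm d\omega=\rho^2\,\gamma_{v'}\wedge \mathrm d\gamma_{v'}\ne0 .$$

On $\mathcal C$, the function $(F(w,\cdot)-h)/\rho$ is $C^1$-close to $\ell_0$ on $B$. For each $i\ge1$, it has a unique zero $y_i(w)$ near $x_i$ on the line through $x_i$ with direction $\nabla_x\ell_0(x_i)$. This zero is simple and depends smoothly on $w$.

The $d-1$ vector fields $V_i=\nabla_\theta f(\theta,x)|_{x=y_i(w)}$ are independent. By Lemma 7,
$$\omega(V_i)=F_{w-w^*}(w,y_i(w))=0 .$$
They therefore span $\ker\omega$. Since $\omega\wedge \mathrm d\omega\ne0$, these fields and their brackets span every direction. By (A4), any two points of $\mathcal C$ are joined by finitely many integral curves of the fields $\pm V_i$.

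Near $y_i(w)$ there is an input with any prescribed small residual $\tau$, of either sign. One gradient step on this example moves $\theta$ by $-\eta\tau V_i+O(\tau^2)$, uniformly on compact subsets of $\mathcal C$. These are Euler steps, so they follow the integral curves as accurately as desired. Gradient descent can thus be led from points arbitrarily near $w^*$ to the vicinity of a fixed point of $\mathcal C$. ∎

### 4.4 Memory Lifetime

**Theorem 16 (lifetime).** *Suppose that some frame bends. Almost every teacher has a neighbourhood $U'$ and constants $\varepsilon_0,\eta_0>0$ with the following property. Start gradient descent with $0<\eta\le\eta_0$ at any $\theta\in U'$ with $\varepsilon=\mathcal E(\theta)>0$.*

1. *Some sequence of at most $C\log(1/\varepsilon)$ tasks, each with at most $d$ examples, raises the error to $\varepsilon_0$ within $C/(\eta\varepsilon)$ steps in total.*
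2. *No sequence of tasks does so in fewer than $c/(\eta\varepsilon)$ steps.*

The proof is in Appendix C. Redundant parameters are allowed, and the initial error may point in any direction.

*Proof of Theorem 9.* Suppose that some frame bends. By Lemma 12 and Fubini's theorem, almost every teacher has a bending frame in the interior of $B$. No plastic learner is stable there by Proposition 14, so the model is not projectively linear there by Proposition 8. Gradient descent is unstable by Theorem 16.

Suppose that no frame bends. By Lemma 12 and Theorem 13, the model is projectively linear at almost every teacher, and Proposition 8 gives a stable plastic learner. When $d=p$, cover these teachers by countably many flat charts and apply Propositions 8 and 15. ∎

**Remark (rehearsal).** Let $d=p$, and suppose that every loss gives a fixed positive weight to each example of one frame at $\theta^*$. Then $R_S\ge c|\theta-\theta^*|$ near the teacher, and inequality (11) in Appendix C shows that gradient descent is stable. So $d$ rehearsed examples suffice. In a bending model, almost every set of $d-1$ examples from $B$ fails, because all the tasks of Proposition 14 can be made to contain it.

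## 5 Stable Models With a Dense Input Layer

Projective linearity severely restricts models that can adapt their view of the input.

**Definition 17 (absorbing input maps).** Let $X=\mathbb R^n$. A model *absorbs* a group of affine maps if there is a continuous assignment $(\theta,\phi)\mapsto\theta^\phi$, with $\theta^{\mathrm{id}}=\theta$, such that $f(\theta^\phi,x)=f(\theta,\phi(x))$.

**Remark.** A network that reads its input only through a dense layer with biases absorbs the whole affine group, whatever its later layers are.

A *decision boundary* is a connected hypersurface on which $f(\theta,\cdot)$ is constant and $\nabla_xf\ne0$.

**Theorem 18 (size of stable models).** *Let $f$ absorb translations and dilations. Suppose that gradient descent, or some plastic learner, is stable at each teacher in a set of positive measure. Then, for almost every $\theta$, each decision boundary lies in the zero set of a non-zero polynomial of some degree $k\le d$. If $f$ absorbs the whole affine group, then*
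$$p\ \ge\ d\ \ge\ \binom{n+k}{k}-1 .$$

*Proof.* By the proof of Theorem 9, no frame bends. Fix $\theta$ with a transversal frame, and flat coordinates around $w^0=\pi(\theta)$. For $\phi$ near the identity, define $\phi^*$ near $w^0$ by
$$F(\phi^*w,x)=F(w,\phi(x)).$$
The values of $F$ on the frame are coordinates, so $\phi^*w$ is unique and analytic in $(\phi,w)$. Also, $(\phi\psi)^*=\psi^*\phi^*$.

*The maps $\phi^*$ are projective.* Let $w$ be near $w^0$, and let $F_v(w,\cdot)$ be close to $\ell_0$. This function has zeros $y_i$ near $x_i$ for $i\ge1$. By Lemma 7, each $F(\cdot,y_i)$ is constant on the line through $w$ with direction $v$. On the image of this line, each $F(\cdot,\phi^{-1}y_i)$ is constant. The image thus lies in $d-1$ independent hyperplanes, and is straight.

Hence $D^2\phi^*(v,v)\wedge D\phi^*v=0$ for an open set of $v$, and so for all $v$. By (A3), $\phi^*$ is projective. It acts on $\hat w=(1,w)$ through a unique matrix $M_\phi\in SL(d+1)$ near the identity, and $M_{\phi\psi}=M_\psi M_\phi$.

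*Translations act polynomially.* Translation by a small vector $y$ has the matrix $\exp N_y$, with $N_y$ linear in $y$. Conjugation by a dilation shows that $N_y$ is similar to $\lambda N_y$ for all $\lambda$ near $1$. All its eigenvalues are therefore zero, and $N_y^{d+1}=0$.

Let $a$ lie on a decision boundary of $F(w^0,\cdot)$. By Lemma 7, the equation $F(w,a)=F(w^0,a)$ reads $\nu(\hat w)=0$ for a non-zero covector $\nu$. For $\xi\in\mathbb R^{d+1}$, define
$$P_\xi(y)=\nu(\exp(N_y)\,\xi),$$
a polynomial of degree at most $d$. For small $y$, we have $F(w^0,a+y)=F(w^0,a)$ exactly when $P_{\hat w^0}(y)=0$. This polynomial is non-zero, since $\nabla_xF(w^0,a)\ne0$. By analytic continuation, $P_{\hat w^0}(x-a)$ vanishes on the whole boundary. Let $k$ be its degree.

*Counting dimensions.* The space $\mathcal P=\{P_\xi\}$ has dimension at most $d+1$, and is invariant under translations. Suppose that $f$ absorbs the affine group, and let $\phi(x)=a+Q(x-a)$ with $Q$ near the identity. Then $F(\phi^*w,a)=F(w,a)$, so $\nu M_\phi=\chi\nu$ for a scalar $\chi\ne0$. Also $\exp(N_y)M_\phi=M_\phi\exp(N_{Qy})$. Therefore
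$$P_{M_\phi\xi}(y)=\chi\,P_\xi(Qy).$$

It follows that $\mathcal P$ is invariant under all the operators $\partial_i$ and $y_j\partial_i$. Invariance under the $y_i\partial_i$ shows that $\mathcal P$ is spanned by monomials, one of which has degree $k$. The other operators produce from it every monomial of degree at most $k$. Hence $\binom{n+k}{k}\le d+1$. ∎

If a decision boundary crosses a line transversally $z$ times, then so does it cross every nearby line, which forces $k\ge z$. A stable network with a dense input layer then needs at least
$$\binom{n+z}{z}-1\ \ge\ 2^{\min(n,z)}-1$$
parameters. In the contrapositive, **a polynomial-size network with a dense input layer is either unstable or confined to algebraic boundaries of bounded degree**. No orthogonality of gradients is assumed. The bound in Theorem 18 is sharp up to one parameter, as linear regression on all monomials of degree at most $k$ shows.

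**Corollary 19 (standard architectures).** *Let $n\ge2$. For the following models, almost every teacher admits no stable plastic learner and satisfies Theorem 16:*

1. *Multilayer perceptrons of any depth, with biases, a linear output, hidden widths at least two, and an analytic activation $\sigma$ that is not an algebraic function.*
2. *ABEL-Splines with at least one pair of exponentials, with $A$ and $B$ inside one open cell of the knot grid.*

*Proof.* It suffices to contradict the conclusion of Theorem 18, since some frame then bends.

Choose $b$ with $\sigma'(b)\ne0$. The function $(\sigma(b+\delta t)-\sigma(b))/(\delta\sigma'(b))$ tends to $t$ as $\delta\to0$, so single units can approximate the identity. The perceptrons thus approximate $\sigma(x^1)-x^2$ in $C^1$ on compact sets, and the approximating parameters can avoid any null set.

In a fixed box, their zero sets are graphs that converge to $x^2=\sigma(x^1)$. Suppose that each lies in the zero set of a polynomial of degree at most $d$. Normalise the coefficients and pass to a convergent subsequence. The limit is a non-zero polynomial that vanishes on a piece of the graph of $\sigma$, a contradiction.

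On one cell, an ABEL-Spline has the form
$$G_0+\sum_k k^{-2}\,(\exp G_k-\exp H_k),$$
where each $G_k$ and $H_k$ is an arbitrary sum of univariate cubics. This formula defines a model on $\mathbb R^n$, since its tangent space contains $1$, $x^1$ and $x^2$. It absorbs translations and dilations, and it represents $\exp(x^1)-1-x^2$. The same argument applies. ∎

**Remark.** Lookup tables and the additive Spline ANNs of Van Deventer and Bosman are linear in their parameters, so gradient descent is stable on them. The exponentials that make ABEL-Splines universal also make them unstable.

## 6 Conclusions

For analytic models, the conflict between stability and plasticity has an exact description. The two are compatible only when each example imposes a linear constraint in suitable coordinates. Without redundant parameters, model-only stability further requires that gradient descent be a rescaled mirror descent. For networks with a dense input layer, stability costs exponentially many parameters once boundaries of high degree are needed. In this sense the conjecture of Van Deventer and Bosman holds. For bending models, changing the descent algorithm does not help either. A stable learner must at times let the current loss rise, or decline to halve the current residual.

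The results have definite limits. They concern worst-case task sequences near a generic teacher, and say nothing about random orders. Their constants depend on the model and the teacher. The destabilising tasks have very small losses, so a fixed stopping tolerance halts the construction for sufficiently accurate models, at the price of plasticity. ReLU networks, models with one effective input, and the exact criterion for gradient descent on projectively linear models with redundant parameters are left open.

## Appendix A. Standard Theorems

**(A1) Analytic functions.** A non-zero real-analytic function on a connected open set vanishes only on a null set.

**(A2) Projective flatness** (Weyl, 1921; see Eastwood, 2008). The curvature of a torsion-free connection decomposes as
$$\mathcal R(u,v)y=\mathcal W(u,v)y+\mathsf P(v,y)u-\mathsf P(u,y)v+\mathsf b(u,v)y,$$
where $\mathsf P$ and $\mathsf b$ are bilinear forms. The tensor $\mathcal W$ is skew in $u,v$, is totally trace-free, and satisfies the first Bianchi identity. If the dimension is at least three and $\mathcal W\equiv0$, there are local coordinates in which all geodesics are straight lines. They are analytic if the connection is.

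**(A3) Local fundamental theorem of projective geometry** (see Shiffman, 1995). A diffeomorphism between connected open subsets of $\mathbb R^d$, $d\ge2$, that maps segments into lines is the restriction of a projective transformation.

**(A4) Chow–Rashevskii theorem** (see Agrachev and Sachkov, 2004). If smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many forward or backward integral curves of these fields.

## Appendix B. Proof of the Rigidity Theorem

Fix a transversal frame $x_0,\dots,x_{d-1}$ and use its frame coordinates. Let $e_0,\dots,e_{d-1}$ be the standard basis of $\mathbb R^d$, and let $E=\operatorname{span}(e_1,\dots,e_{d-1})$. Below, $w$ and $s\in E$ are small.

Transversality gives $\nabla_x\ell_0(x_i)\ne0$ for $i\ge1$. We can therefore choose small neighbourhoods $O_i$ of $x_i$ such that
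$$Z_i(w,s)=\{x\in O_i:F_{e_0+s}(w,x)=0\}$$
is a connected analytic graph. We may also assume that $x_0,y_1,\dots,y_{d-1}$ is a frame whenever $y_i\in O_i$.

The map $(\ell_0,\ell_{d-1})$ vanishes and is a submersion at $x_1,\dots,x_{d-2}$. This gives the following fact.

> **(∗)** For $(v,u)$ near $(e_0,e_{d-1})$, there are points $y_i\in O_i$, $1\le i\le d-2$, at which $F_v=F_u=0$. The common kernel of the $d-2$ independent covectors $dF(w,y_i)$ is $\operatorname{span}(u,v)$.

**Step 1: a common second-order correction.** Let $v=e_0+s$, and pick $y_i\in Z_i(w,s)$ for $1\le i\le d-1$. The matrix $(F_{e_j}(w,y_i))_{i,j\ge1}$ is close to the identity. So there is a unique $\Gamma\in E$ such that $\tilde q=F_{vv}-F_\Gamma$ vanishes at every $y_i$.

No frame bends, in any ordering. By Remark 11, $\nabla_x\tilde q(y_i)$ is therefore normal to $Z_i$. Move one point $y_i$ along $Z_i$ and differentiate the equations $\tilde q(y_j)=0$. This gives $F_{\dot\Gamma}(w,y_j)=0$ for all $j\ge1$, and hence $\dot\Gamma=0$.

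The sets $Z_i$ are connected, so $\Gamma$ depends only on $(w,s)$. The dependence is analytic, because the $y_i$ can be chosen analytically. Thus
$$F_{vv}(w,x)=F_{\Gamma(w,s)}(w,x)\qquad\text{for all }x\in Z_i(w,s),\ i\ge1. \tag{8}$$

**Step 2: the correction can be taken quadratic.** Fix $w$. Let $u\in E$ be near $e_{d-1}$, and take the points $y_i$ of (∗). They lie in $Z_i(w,s+\tau u)$ for all small $\tau$. Along this line, the left side of (8) at $y_i$ is quadratic in $\tau$. Hence each $dF(w,y_i)$ annihilates $D_s^3\Gamma[u,u,u]$, and
$$D_s^3\Gamma[u,u,u]\in\operatorname{span}(u,v)\cap E=\mathbb Ru .$$
This is a polynomial condition on $u$, so it holds for all $u\in E$. Since $\dim E\ge2$, it follows that $D_s^3\Gamma[u,u,u]=Q_s(u)\,u$ for a quadratic form $Q_s$.

Differentiation in $s$ shows that $D_s^4\Gamma[a,u,u,u]\in\mathbb Ru$ for all $a\in E$. In particular, $D_s^4\Gamma[u,u,u,u]=J(u)\,u$ for a cubic form $J$. Differentiate this identity in $u$ along $a$:
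$$4D_s^4\Gamma[a,u,u,u]=J(u)\,a+(\partial_aJ)(u)\,u .$$
Choosing $a\notin\mathbb Ru$ gives $J=0$.

So $\Gamma$ is a polynomial of degree at most three in $s$, with cubic part $Q(s)s/6$. The vector $\Gamma-Q(s)v/6$ has degree at most two in $s$. It therefore equals $\Lambda_w(v,v)$ for a symmetric bilinear map $\Lambda_w:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$, analytic in $w$. Since $F_v=0$ on $Z_i$, equation (8) remains true with $\Lambda_w(v,v)$ in place of $\Gamma$.

**Step 3: all constraints are totally geodesic.** Let $\bar\nabla$ be the torsion-free connection with Christoffel symbols $\Lambda$. The Hessian of $F(\cdot,x)$ for this connection is
$$H=D_w^2F-dF\circ\Lambda .$$
For $x$ near $x_1$, the equation $F_{e_0+s}(w,x)=0$ defines a hyperplane of $E$ that passes near the origin. By (8) and homogeneity, $H(v,v)=0$ on a non-empty open subset of $\ker dF$. Thus
$$H=0\quad\text{on }\ker dF. \tag{9}$$

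Property (9) says that $H(y,y)=0$ for $y=dF(a)\,b-dF(b)\,a$ and all $a,b\in\mathbb R^d$. This identity is analytic in $x$, so it extends to all of $X$.

If vector fields $a,b$ are tangent to the level sets of $F(\cdot,x)$, then $dF(\bar\nabla_ab)=-H(a,b)=0$. Consequently, the curvature $\mathcal R(a,b)y$ lies in $\ker dF$ whenever $a$, $b$ and $y$ do. By (∗),
$$\mathcal R(u,v)v\wedge u\wedge v=0$$
on an open set of pairs $(u,v)$, and hence for all pairs.

**Step 4: the connection is projectively flat.** By (A2), $\mathcal W(u,v)v\in\operatorname{span}(u,v)$. Fix $v\ne0$. The linear map $u\mapsto\mathcal W(u,v)v$ kills $v$, and it preserves every line of $\mathbb R^d/\mathbb Rv$. It acts on this quotient as a scalar, which is zero because $\mathcal W$ is trace-free.

Thus $\mathcal W(u,v)v=b(u,v)v$ for a bilinear form $b$. Polarisation gives
$$\mathcal W(u,v)y+\mathcal W(u,y)v=b(u,v)y+b(u,y)v .$$
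The trace over $y$ yields $0=(d+1)\,b(u,v)$. So $\mathcal W$ is skew in its last two arguments as well as its first two. The Bianchi identity then gives $\mathcal W=0$.

By (A2), there are analytic coordinates in which the geodesics are straight. In these coordinates, $\Lambda(v,v)$ is a multiple of $v$. Property (9) is independent of coordinates, and it now reads as condition (1). ∎

## Appendix C. Proof of the Lifetime Theorem

By Lemma 12, almost every teacher has a frame in the interior of $B$ that bends in every ordering. Write $w=\pi(\theta)$ for its frame coordinates. The constants below are common to the finitely many orderings.

Near $\theta^*$, the Hessians of all task losses are uniformly bounded. For small $\eta_0$, the loss therefore does not rise along the segment of a gradient step, and the step lowers it by at least $\eta|\nabla L_S|^2/2$. If $|\nabla L_S|\ge\varsigma R_S$ for some $\varsigma>0$, the new residual $R_S'$ satisfies
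$$R_S'\le(1-\eta\varsigma^2/2)R_S,\qquad |\Delta\theta|\le2(R_S-R_S')/\varsigma. \tag{10}$$
The resulting bounds on path length show, by induction on the steps, that the iterates below stay in the chart.

**Preparation.** Let $\delta$ be the radius of $U'$. Put $\rho=|w|\asymp\sqrt\varepsilon$, and let $K=D\pi(\theta^*)D\pi(\theta^*)^\top$. Reorder the frame so that $|(K^{-1}w)_0|\ge c\rho$, and write $w=(t,s)$.

Train on the task $(x_1,\dots,x_{d-1})$. Its residual vector is $s$, so (10) holds with a constant $\varsigma$. After $O(\eta^{-1}\log(1/\rho))$ steps we have $|s|\le\rho^3$. The path has length $O(\rho)$.

Each step has the form $\Delta\theta=D\pi(\theta)^\top\alpha$ with $\alpha_0=0$. It changes $w$ by $K\alpha+O(\delta|\alpha|)$. The total change of $(K^{-1}w)_0$ is thus $O(\delta\rho)$. For small $\delta$, the final value of $t$ satisfies $|t|\asymp\rho$.

Call this value $\lambda_1$. By (5), $R_{\lambda_1}=O(\rho^3)\le\beta\lambda_1^2$, so the iterate lies in $\mathcal T_{\lambda_1}$.

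**Amplification.** On $\mathcal T_\lambda$, equations (5) and (7) give
$$|\partial_tr|=|(2t-\lambda)b+O(\lambda^2)|\ge c|\lambda| .$$
The Jacobian of $(r,s)$ in $(t,s)$ is triangular with bounded entries, and $D\pi$ has full rank. So (10) holds for $S_\lambda$ with $\varsigma=c|\lambda|$. Gradient descent stays in $\mathcal T_\lambda$ and halves the residual in $O(1/(\eta\lambda^2))$ steps, along a path of length $O(|\lambda|)$. By Proposition 14, it then lies in $\mathcal T_{(1+\kappa)\lambda}$.

Repeat with $\lambda_{k+1}=(1+\kappa)\lambda_k$ until $|\lambda_k|$ first exceeds a small constant $\lambda_0$. This takes $O(\log(1/\varepsilon))$ tasks. The total length is $O(\lambda_0)$, so the path stays in the chart if $\lambda_0$, and then $\delta$, are small enough. The number of steps is
$$O\Big(\eta^{-1}\sum_k\lambda_k^{-2}\Big)=O\big(1/(\eta\varepsilon)\big).$$
The final error is at least $\varepsilon_0=c\lambda_0^2$. This proves part 1.

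**Lower bound.** Let $\tilde\theta$ have $w=0$ and the same coordinate $\zeta$ as the starting point. It represents $h$. The quantity $a=|\theta-\tilde\theta|^2$ starts at a value $a_0\asymp\varepsilon$.

By Taylor's theorem, $\nabla_\theta f\cdot(\theta-\tilde\theta)$ differs from $f-h$ by at most $Ma$ on $B$, for a constant $M$. If $\eta|\nabla_\theta f|^2\le1$, a step on any task gives
$$a'\ \le\ a-\eta R_S^2+2\eta MR_S\,a\ \le\ a+\eta M^2a^2. \tag{11}$$
Hence $a\le2a_0$ during the first $1/(4\eta M^2a_0)$ steps. Throughout these steps the error is $O(\varepsilon)$, which is below $\varepsilon_0$ when $U'$ is small. This proves part 2. ∎
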